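\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[A Pitman theorem for Bessel and Dunkl processes with drift]
{A Pitman theorem for Bessel and Dunkl processes with drift
and arbitrary positive multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the multiplicity $k=1$, Bessel processes on Weyl chambers are Pitman transforms of
Brownian motions. For every reduced root system we construct an explicit randomized path
transformation which works for all $k>0$ and produces the full Dunkl process with drift,
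jumps included. It acts on a Brownian motion with drift together with Poisson data, and its
rules involve neither the multiplicity nor the drift.

For a regular starting point, and up to the first collision with a wall (which never occurs
for $k\ge 1/2$), the output is determined pathwise, and the Brownian path can be recovered
as in the Robinson--Schensted correspondence. For arbitrary $k>0$ and arbitrary starting
points we prove that a solution exists for all times. For regular drift, the Dunkl process
and the Brownian motion differ by a constant vector from some finite random time on. This
vector is a combination of the positive roots with independent gamma coefficients.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we obtain the Dunkl and Bessel processes with drift of Voit \cite{V1,V2} from
a Brownian motion with the same drift by an explicit path transformation, for all reduced
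root systems and all positive multiplicities. By \cite{V2}, these processes have Gaussian
fluctuations when the drift is regular. The transformation exhibits a Brownian motion which
is responsible for them.

We start with some notation; see \cite{D,R,RV,C}. Let $R\subset\mathbb R^N$ be a reduced, not
necessarily crystallographic root system, normalized by $\|\alpha\|^2=2$, with reflections
$\sigma_\alpha$, reflection group $W$, positive subsystem $R_+$, and \emph{open} Weyl chamber
$C$. We write $\alpha(x):=\langle\alpha,x\rangle$. A point $z$ is regular if $z=gx$ with
$g\in W$ and $x\in C$. Let $k>0$ be a $W$-invariant function on $R$. (Roots of multiplicity
zero can be deleted without changing the Dunkl process.) The Dunkl kernel $E_k$ is the
analytic solution of $E_k(0,\lambda)=1$ and
\begin{equation}\label{eigen}
\partial_\xi E_k(x,\lambda)+\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha(\xi)}{\alpha(x)}
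\bigl(E_k(x,\lambda)-E_k(\sigma_\alpha x,\lambda)\bigr)=\langle\xi,\lambda\rangle E_k(x,\lambda)
\qquad(\xi\in\mathbb R^N).
\end{equation}
It satisfies $E_k(gx,g\lambda)=E_k(x,\lambda)$ for $g\in W$. By R\"osler \cite{R},
$E_k(z,\lambda)=\int e^{\langle\lambda,y\rangle}\mu_z(dy)$ with compactly supported probability
measures $\mu_z$, which represent Dunkl's intertwining operator.

The Dunkl process $(Z_t)_{t\ge0}$ is the Feller process with generator
$$\frac12\Delta f(z)+\sum_{\alpha\in R_+}k(\alpha)
\Bigl(\frac{\partial_\alpha f(z)}{\alpha(z)}-\frac{f(z)-f(\sigma_\alpha z)}{\alpha(z)^2}\Bigr).$$
Let $\mathbb Q_z$ be its law with start in $z$. Its radial part $X_t\in\overline C$ is a
continuous process, the Bessel process. Let $T_0$ be the first time at which $X$ is in
$\partial C$. If $k\ge1/2$, then a.s.\ $Z_t$ is regular for all $t>0$; see Proposition 6 and
Remark 7 in \cite{C}. Following \cite{V1,V2}, the Dunkl process with drift
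$\lambda\in\mathbb R^N$ has the law given on $[0,T]$ by
\begin{equation}\label{drift}
d\mathbb Q_z^\lambda=e^{-\|\lambda\|^2T/2}\,\frac{E_k(Z_T,\lambda)}{E_k(z,\lambda)}\,d\mathbb Q_z .
\end{equation}
The Bessel process with drift is defined in the same way from $X$ and
$J_k(x,\lambda):=|W|^{-1}\sum_g E_k(gx,\lambda)$. By $W$-invariance, the Bessel process with
drift $\lambda$ and start in $x$ is the radial part of the Dunkl process with drift $\lambda$
which starts in $gx$, where $g$ is chosen with probability $E_k(gx,\lambda)/(|W|J_k(x,\lambda))$.

For $N=1$ and $k=1$, the theorem of Pitman \cite{P}, in the form of Rogers and Pitman
\cite{RP}, says that $B_t-2\inf_{s\le t}B_s$ is a Bessel process with drift $\lambda$ whenever
$B$ is a Brownian motion with drift $\lambda$ and start in $0$. This was extended to higher
rank by O'Connell and Yor \cite{OY} and Bougerol and Jeulin \cite{BJ}, and to all finite
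Coxeter groups by Biane, Bougerol and O'Connell \cite{BBO1,BBO2}, who developed it into a
continuous Robinson--Schensted correspondence. All these results concern the radial process
with $k=1$. O'Connell \cite{O} found related transformations for Calogero--Moser systems of
rank one. For Dyson Brownian motions with $\beta=2k$ there are also couplings and intertwinings
between different dimensions \cite{GS,RS}. We are not aware of an explicit transformation which
covers all multiplicities, or which produces the jumps of a Dunkl process.

In Pitman's theorem, the path is reflected at one barrier, which it pushes ahead. We use a
whole stack of barriers, along which a string is folded.

\begin{definition}\label{def-stack}
Let $\rho:=\sum_{\alpha\in R_+}\alpha\in C$ and
$h(x):=\frac12\min_{\alpha\in R_+}\alpha(x)/\alpha(\rho)$. The \emph{string} $\gamma_x$ of
$x\in C$ is the polygon from $0$ via $h(x)\rho$ to its \emph{tip} $x$, prolonged beyond $x$
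along the last edge. Both edge directions lie in $C$, so all positive roots increase strictly
along $\gamma_x$. We parametrize $\gamma_x$ by $s=\langle\rho,\gamma_x(s)\rangle$. The tip has
the position $s_0:=\langle\rho,x\rangle$.

A \emph{crease} is a triple $c=(\alpha,a,v)$ with $\alpha\in R_+$, $a,v>0$ and $av<1$. We call
$a$ its level. Let $r_c$ be the reflection in the hyperplane $H_c:=\{y:\alpha(y)=a\}$. The
\emph{position} of $c$ is the parameter at which $\gamma_x$ meets $H_c$. A \emph{stack} for $x$
is a sequence $\omega=(c_1,c_2,\ldots)$ of creases whose positions satisfy
$s_0\ge s_1\ge s_2\ge\dots\to0$. For $z=gx$ we put
$$u(\omega):=\lim_{n\to\infty}r_{c_1}\cdots r_{c_n}(0),\qquad Y(z,\omega):=g(x-u(\omega)).$$
Let $\kappa:=k(\alpha)\,da\,dv$, a measure on the set of creases. Let $P_x$ be the law of the
stack formed by a Poisson process with intensity $\kappa$ on $\{a<\alpha(x)\}$, and
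$$P_z^\lambda(d\omega):=E_k(z,\lambda)^{-1}e^{\langle\lambda,Y(z,\omega)\rangle}P_x(d\omega).$$
\end{definition}

By Lemma \ref{lem-kernel} below, $u(\omega)$ exists and $P^\lambda_z$ is a probability measure.
The bend in the string ensures that, locally in $x$, only finitely many positions depend on
$x$. As $x$ moves, two creases may try to overtake each other. They are then exchanged as
follows.

\begin{definition}\label{def-exchange}
Fix an orientation of each plane spanned by two roots. The \emph{tension} of a crease
$(\alpha,a,v)$ is $q:=-a^{-1}\log(av)>0$. Let $(c,c')$ be a pair of creases with roots
$\alpha\ne\alpha'$ and tensions $q,q'$, such that $H_c\cap H_{c'}$ meets $C$, and
$\eta:=q\alpha+q'\alpha'$ is not a multiple of a root. Define a periodic sequence
$(\beta_i)_{i\in\mathbb Z}$ in $R_+$ by
$$\beta_0=\alpha,\qquad\beta_1=\alpha',\qquad
\sigma_{\beta_i}\sigma_{\beta_{i+1}}=\sigma_\alpha\sigma_{\alpha'}\quad(i\in\mathbb Z).$$
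Call $i$ a crossing if $\eta$ is a positive combination of $\beta_i$ and $\beta_{i+1}$. Let $i$
be the first crossing after $0$ if $(\alpha,\alpha')$ is positively oriented, and the last
crossing before $0$ otherwise. Then $\iota(c,c')$ is the pair of creases with roots
$\beta_i,\beta_{i+1}$ whose hyperplanes contain $H_c\cap H_{c'}$ and whose tensions are the
coefficients of $\eta$.
\end{definition}

For instance, creases with orthogonal roots are just swapped. If $\alpha+\alpha'$ is a root
and $q>q'$, the new creases have the roots $\alpha+\alpha',\alpha$, the levels $a+a',a$, and the
tensions $q',q-q'$. By Lemma \ref{lem-exchange}, $\iota$ is an involution, and exactly one of
the pairs $(c,c')$ and $\iota(c,c')$ has decreasing positions, unless all four positions agree.

\begin{definition}\label{def-rules}
Let $B$ be a continuous path in $\mathbb R^N$, and $\mathcal N$ a set of points
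$(t,\alpha,v,v')$ with $t,v,v'>0$ and $\alpha\in R_+$. A regular point $Z_t=g_tX_t$ and a stack
$\omega_t$ for $X_t$, with top crease $c_1=(\alpha_1,a_1,v_1)$, evolve by the following rules.
\begin{enumerate}
\item[(R1)] \emph{Push.} $dX=g^{-1}dB+\alpha_1\,dL$ and $da_1=dL$. Here $L$ is continuous and
nondecreasing, keeps $\alpha_1(X)\ge a_1$, and grows only when $\alpha_1(X)=a_1$.
\item[(R2)] \emph{Break.} When $a_1v_1$ reaches $1$, the top crease is removed and $g$ is
replaced by $g\sigma_{\alpha_1}$.
\item[(R3)] \emph{Pleat.} If $(t,\alpha,v,v')\in\mathcal N$ and $\alpha(X_t)\max(v,v')<1$, the
two creases $(\alpha,\alpha(X_t),v)$, $(\alpha,\alpha(X_t),v')$ are put on top of the stack at
time $t$.
\item[(R4)] \emph{Exchange.} When two neighbouring creases $(c,c')$ with different roots reach
the same position, they continue as that one of $(c,c')$, $\iota(c,c')$ which has decreasing
positions. At a tie we take the positively oriented pair.
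\end{enumerate}
\end{definition}

Rule (R1) is Pitman's transformation in the direction $\alpha_1$. The rules say nothing about
triple collisions, so we make their range precise.

\begin{definition}\label{def-elem}
An evolution on a compact time interval, with $X$ in $C$, is \emph{elementary} if the list
(tip, $c_1,c_2,\ldots$) splits into blocks of consecutive members with the following
properties. Members of different blocks never have the same position. Each block except the
first is a constant crease or a pair governed by (R4). The first block has one of these types:
\begin{enumerate}
\item[(0)] the tip alone;
\item[(1)] the tip and one crease, which does not break;
\item[(2)] the tip and one crease, which breaks at a time $\tau$ and leaves the tip alone;
\item[(3)] the tip alone until a time $\tau$, when it is joined by a pleat whose upper crease
is pushed immediately after $\tau$ and does not break.
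\end{enumerate}
No other pleat occurs. The \emph{lifetime} $\zeta$ is the supremum of all $T$ such that the
rules have a solution on $[0,T]$ which consists of finitely many elementary evolutions, joined
at rational times.
\end{definition}

This solution is unique by Lemma \ref{lem-path}. From now on, $\mathcal N$ is a Poisson process
with intensity $k(\alpha)^2\,dt\,dv\,dv'$. Our main result is as follows.

\begin{theorem}\label{thm-main}
Let $k>0$, $\lambda\in\mathbb R^N$, and let $Z_0=z$ be regular. Let $\omega_0$ have the law
$P_z^\lambda$, and let $B$ be a Brownian motion with drift $\lambda$ and $B_0=Y(z,\omega_0)$,
where $\omega_0$, $B-B_0$ and $\mathcal N$ are independent. Then for all $T>0$:
\begin{enumerate}
\item[\rm(1)] The law of $(Z_{[0,T]},\omega_T)$ on the event $\{\zeta>T\}$ is
$\mathbf 1_{\{T_0>T\}}\,\mathbb Q_z^\lambda(dZ)\,P^\lambda_{Z_T}(d\omega)$.
Thus $Z$ is a Dunkl process with drift $\lambda$, killed at its first collision with a wall.
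If $k\ge1/2$, then $\zeta=\infty$ a.s.
\item[\rm(2)] On $\{\zeta>T\}$ we have $B_T=Y(Z_T,\omega_T)$, and the conditional law of $B_T$
given $Z_{[0,T]}$ is $e^{\langle\lambda,y\rangle}\mu_{Z_T}(dy)/E_k(Z_T,\lambda)$.
\item[\rm(3)] On $\{\zeta>T\}$, the pair $(Z_{[0,T]},\omega_T)$ determines $B_{[0,T]}$ and
$\omega_{[0,T]}$.
\end{enumerate}
\end{theorem}

In the language of the Robinson--Schensted correspondence, $Z_{[0,T]}$ is the recording tableau,
$\omega_T$ the insertion tableau, and $Y$ its weight. The next theorem removes the restrictions
on the starting point and on the time interval.

\begin{theorem}\label{thm-global}
Let $k>0$ and $z,\lambda\in\mathbb R^N$. On some filtered probability space there are a Brownian
motion $B$ with drift $\lambda$, an independent Poisson process $\mathcal N$ as above, an RCLL
process $Z$, and stacks $\omega_t$ for all $t>0$ with $Z_t$ regular, such that all of them are
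adapted, the increments of $(B,\mathcal N)$ are independent of the past, and:
\begin{enumerate}
\item[\rm(1)] On each compact interval in $]0,\infty[$ on which $Z$ is regular, $(Z,\omega)$
follows {\rm(R1)--(R4)}, and $B_t=Y(Z_t,\omega_t)$.
\item[\rm(2)] $Z$ is a Dunkl process with drift $\lambda$ and start in $z$. For $t>0$, the
conditional law of $\omega_t$ given $Z_{[0,t]}$ is $P^\lambda_{Z_t}$.
\item[\rm(3)] The conditional law of $Z_{[0,T]}$ given $B$ depends only on $B_{[0,T]}$ and is the
same for all $\lambda$. If $z=0$, then $B_0=0$, and $X$ is the Bessel process with drift
$\lambda$.
\end{enumerate}
If $k\ge1/2$, then {\rm(1)} and {\rm(2)} determine the law of $(B,Z,\omega)$, and
$(Z_{[0,T]},\omega_T)$ determines $B_{[0,T]}$.
\end{theorem}

For $R=A_{N-1}$ and $z=0$, this turns $N$ independent Brownian motions into a Dyson Brownian
motion, for every $\beta>0$. Notice that our transformation uses additional randomness; for
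$k=1$ it is therefore different from that in \cite{BBO1}. For singular $z$ we do not claim that
$Z$ is a function of $(B,\mathcal N)$, and if some multiplicity is less than $1/2$, we do not
claim uniqueness beyond $T_0$.

For positive drift, the infimum in Pitman's formula is eventually constant and exponentially
distributed. This has the following extension.

\begin{theorem}\label{thm-frozen}
In Theorem \ref{thm-global}, let $\lambda\in C$. Then a.s.\ there is a finite time after which
$\omega_t$ is a constant stack $\omega_\infty$, and
$$Z_t=X_t=B_t+U\qquad\text{with}\quad U:=u(\omega_\infty).$$
The stack $\omega_\infty$ is independent of the whole process $Z$, and $U$ has the law of
$\sum_{\alpha\in R_+}\Gamma_\alpha\,\alpha/\alpha(\lambda)$, where the $\Gamma_\alpha$ are
independent gamma variables with shape $k(\alpha)$ and scale $1$.
\end{theorem}

In particular $\sup_t\|Z_t-B_t\|<\infty$ a.s. This gives the strong law conjectured in
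\cite{V2}, and functional versions of Theorems 1.3 and 1.7 there:

\begin{corollary}\label{cor}
Let $(Z_t)_{t\ge0}$ be a Dunkl or Bessel process with $k>0$, drift $\lambda\in C$, and a fixed
starting point. Then $Z_t/t\to\lambda$ a.s., and $((Z_{nt}-nt\lambda)/\sqrt n)_{t\ge0}$ converges
in law to a standard Brownian motion.
\end{corollary}

Our proof of Theorem \ref{thm-main} is by a comparison of path measures. Each elementary
evolution preserves a natural measure, and this bounds the law of the output from above by the
asserted law. We then exclude triple collisions, so that no mass is lost. Several ingredients
are borrowed. Folded paths go back to Littelmann \cite{L}. For a straight string, Lemma
\ref{lem-kernel} is the reflection chain representation of $\mu_z$ of Jiang, Jing, Liu and Wang
\cite{JJLW}, and the differential system behind it is the one in \cite{RdJ}. Lemma \ref{lem-1d}
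rests on the time reversal argument for Brownian queues \cite{HW}, and the resampling in the
proof of Theorem \ref{thm-global} follows an idea of Diaconis and Fill \cite{DF}. All proofs are
given in Section 2.

\section{Proofs of the main results}

We begin with three lemmas on stacks.

\begin{lemma}\label{lem-kernel}
The limit $u(\omega)$ exists for each stack. For $z=gx$, the law of $Y(z,\omega)$ under $P_x$
is $\mu_z$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_x$, and let $\alpha_j$ be the root of $c_j$. For $s_{j+1}<s\le s_j$ put
$\pi(s):=r_{c_1}\cdots r_{c_j}\gamma(s)$ and $g(s):=g\sigma_{\alpha_1}\cdots\sigma_{\alpha_j}$.
The folded string $\pi$ is Lipschitz continuous with $\pi(s_0)=x$, and
$\|\pi(s_n)-r_{c_1}\cdots r_{c_n}(0)\|=\|\gamma(s_n)\|\to0$. Hence $u(\omega)=\pi(0+)$ and
\begin{equation}\label{Y-int}
Y(z,\omega)=\int_0^{s_0}g(s)\gamma'(s)\,ds .
\end{equation}
Under $P_x$, the levels of the creases with root $\alpha$ have the intensity $k(\alpha)\,da/a$.
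So, as $s$ decreases, $g(s)$ is a Markov chain which jumps to $g(s)\sigma_\alpha$ at rate
$k(\alpha)\alpha(\gamma'(s))/\alpha(\gamma(s))$. By \eqref{eigen}, the functions
$f(s,w):=E_k(w\gamma(s),\lambda)=E_k(\gamma(s),w^{-1}\lambda)$ with $w\in W$ satisfy
$$\partial_sf(s,w)=\langle w\gamma',\lambda\rangle f(s,w)
+\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha(\gamma')}{\alpha(\gamma)}
\bigl(f(s,w\sigma_\alpha)-f(s,w)\bigr).$$
Therefore $f(s,g(s))\exp\int_s^{s_0}\langle g(r)\gamma'(r),\lambda\rangle dr$ is a bounded
martingale for decreasing $s$. Letting $s\downarrow0$, we get
$E_k(z,\lambda)=\int e^{\langle\lambda,Y(z,\omega)\rangle}P_x(d\omega)$ for all $\lambda$.
\end{proof}

\begin{lemma}\label{lem-exchange}
The map $\iota$ is an involution of its domain which preserves $\kappa\otimes\kappa$ and the
product $r_cr_{c'}$. For each $x\in C$, the differences of the two positions in $(c,c')$ and in
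$\iota(c,c')$ have opposite signs, or all four positions agree.
\end{lemma}

\begin{proof}
Let $\Pi$ be the plane spanned by $\alpha,\alpha'$, and $p$ the point of
$\Pi\cap H_c\cap H_{c'}$. The vectors $\eta$ and $\beta_i$ lie in one open half-plane of $\Pi$.
Thus $i$ is a crossing exactly when $\beta_i$ and $\beta_{i+1}$ lie on different sides of
$\mathbb R\eta$, and successive crossings have opposite orientations. Hence $\iota$ is an
involution which reverses the orientation. It preserves $p$, $\eta$ and
$\sigma_\alpha\sigma_{\alpha'}$, and therefore $r_cr_{c'}$. It preserves $k(\alpha)k(\alpha')$ as
well, because $\sigma_{\beta_{i+2}}$ is conjugate to $\sigma_{\beta_i}$. As $v=e^{-aq}/a$ and
$(a,a')=(\alpha(p),\alpha'(p))$,
$$\kappa\otimes\kappa=k(\alpha)k(\alpha')\,e^{-aq-a'q'}\,da\,da'\,dq\,dq'
=k(\alpha)k(\alpha')\,e^{-\langle\eta,p\rangle}\,dp\,d\eta ,$$
which proves the invariance.

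There is a unique $s_*$ with $\langle\eta,\gamma_x(s_*)-p\rangle=0$. The projection of
$\gamma_x(s_*)-p$ to $\Pi$ equals $\theta J\eta$, where $J$ is the rotation by $\pi/2$ and
$\theta\in\mathbb R$ is the same for both pairs. If $\theta=0$, all positions equal $s_*$.
Otherwise $s_*$ lies strictly between the positions of $c$ and $c'$, and that of $c$ is the
larger one exactly when $\alpha(\theta J\eta)=\theta q'\langle\alpha,J\alpha'\rangle<0$. The sign
of $\langle\alpha,J\alpha'\rangle$ is reversed by $\iota$.
\end{proof}

\begin{lemma}\label{lem-path}
Consider evolutions on $[0,T]$ which consist of finitely many elementary ones. They satisfy
$Y(Z_t,\omega_t)-Y(Z_0,\omega_0)=B_t-B_0$. Each of them is determined by
$(Z_0,\omega_0,B,\mathcal N)$, and also by $(Z_{[0,T]},\omega_T)$.
\end{lemma}

\begin{proof}
A push changes both $X$ and $u(\omega)$ by $\alpha_1dL$. At a break we have $r_{c_1}X=X$, so
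$X-u$ is replaced by $r_{c_1}X-r_{c_1}u=\sigma_{\alpha_1}(X-u)$, which is compensated by the
change of $g$. Pleats and exchanges leave $u$ unchanged. This proves the first claim.

Near any time $t$, only members with equal positions at time $t$ interact. A pair governed by
(R4) is a function of $X$, and (R1) has a unique solution by Skorokhod's lemma. Hence the input
determines the evolution.

Now take two evolutions with the same $Z$ and $\omega_T$. If they agree on $]t,T]$, they agree
at $t$. We show that they then agree shortly before $t$. A break at time $t$ is visible as a
jump of $g$. This jump gives the root $\alpha$ of the removed crease, which had $a=\alpha(X_t)$
and $v=1/a$. A pleat at time $t$ is visible since the two top creases then have the same
hyperplane, and this happens at no other time. Having undone these events, we find tied pairs
from $X$ by (R4). If the top crease touches the tip, then for $s$ slightly less than $t$,
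$$a_1(s)=\min\Bigl(a_1(t),\,\min_{s\le r\le t}\alpha_1(X_r)\Bigr),$$
because $a_1\le\alpha_1(X)$ is nondecreasing and grows only at equality. All other creases are
constant near $t$.
\end{proof}

The next lemma describes rule (R1). Let $b$ be a real Brownian motion with $b_0=0$ and variance
$2t$, and let $\mathbb W^1$ be the law of $y_0+b$ on $[0,T]$, where $y_0$ is fixed. For $a_0<y_0$
put
\begin{equation}\label{pitman}
L_t:=\max_{s\le t}(a_0-y_0-b_s)^+,\qquad y_t:=y_0+b_t+2L_t,\qquad a_t:=a_0+L_t .
\end{equation}
Let $\mathbf M$ be the product of the Lebesgue measure $da_0$ and the law of $b$.

\begin{lemma}\label{lem-1d}
\begin{enumerate}
\item[\rm(1)] Under $\mathbf M$, $(y,a_T)$ has the law
$\mathbb W^1(dy)\,\mathbf 1_{\{a_T<y_T\}}\,da_T$.
\item[\rm(2)] Under $d\mathbf M\,dL_\tau$ with $0\le\tau\le T$, the time $\tau$ has the Lebesgue
measure as its law. Given $\tau$, the paths $y_{[0,\tau]}$ and $b_{\tau+\cdot}-b_\tau$ are
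independent Brownian motions.
\item[\rm(3)] Choose $\tau\in[0,T]$ according to the Lebesgue measure, let $y$ be a Brownian
motion up to $\tau$, and then continue as in \eqref{pitman} from $a_\tau=y_\tau$. Then the law of
$(y,a_T,a_\tau)$ is at most $\mathbb W^1(dy)\,da_T\,da_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\mathbf M$, $D_t:=y_t-a_t=D_0+b_t+L_t$ is a reflected Brownian motion started from the
Lebesgue measure, and $L$ is its local time at $0$. By reversibility, $\hat D_t:=D_{T-t}$ has the
same law. Its local time is $\hat L_t=L_T-L_{T-t}$, and its driving Brownian motion is
$$\hat b_t=\hat D_t-\hat D_0-\hat L_t=y_{T-t}-y_T .$$
So $(y_T-a_T,\hat b)$ has the same law as $(D_0,b)$, which is (1).

We have $\mathbf M[L_t]=\frac12\mathbb E[(\max_{s\le t}b_s)^2]=t$. The Markov property shows that
under $d\mathbf M\,dL_\tau$, the time $\tau$ has the Lebesgue law and $b_{\tau+\cdot}-b_\tau$ is
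a Brownian motion independent of the past. Applied to $\hat D$ at the time $T-\tau$, this shows
that $(y_{\tau-s}-y_\tau)_{s\le\tau}$ is a Brownian motion, and (2) follows. By (2), the measure
in (3) is $d\mathbf M\,dL_\tau$. As $dL_\tau=da_\tau$, (3) follows from (1).
\end{proof}

In the following two propositions we consider the situation of Theorem \ref{thm-main} with
$\lambda=0$ and $z=gx$. We write $\mathbb Q_z\otimes P$ for $\mathbb Q_z(dZ)P_{X_T}(d\omega)$, and
$$\delta(x):=\prod_{\alpha\in R_+}\alpha(x)^{k(\alpha)},\qquad
V(x):=\sum_{\alpha\in R_+}\frac{k(\alpha)^2}{\alpha(x)^2}.$$
Under $\mathbb Q_z$ and before $T_0$, $X$ is a Brownian motion with the drift $\nabla\log\delta$,
and given $X$, the factor $g_t$ jumps to $g_t\sigma_\alpha$ at rate $k(\alpha)/\alpha(X_t)^2$.
This is read off from the generator, whose martingale problem is well posed away from the
walls; cf.\ \cite{C}. We use Girsanov's theorem and the standard identity
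$\frac12\Delta\delta(x)=\delta(x)\sum_{\alpha\in R_+}k(\alpha)(k(\alpha)-1)/\alpha(x)^2$.
On $\{T_0>T\}$, with the Wiener measure $\mathbb W_x$, and with the jump times $\tau_i$ and jump
roots $\alpha_i$, this gives
\begin{equation}\label{girsanov}
\mathbb Q_z(dZ)=\frac{\delta(X_T)}{\delta(x)}\,e^{-\int_0^TV(X_t)dt}\;\mathbb W_x(dX)\,
\prod_i\frac{k(\alpha_i)\,d\tau_i}{\alpha_i(X_{\tau_i})^2}.
\end{equation}

For a compact $K\subset C$ let $\ell:=\min_Kh$. All strings with tip in $K$ contain the segment
$[0,\ell\rho]$. We call a crease \emph{deep} if its hyperplane meets this segment, and
\emph{active} otherwise. While $X$ stays in $K$, the deep creases have constant and a.s.\
distinct positions below those of the active ones, so they never change, and active creases
stay active. For $x\in K$, the deep and active parts are independent under $P_x$, and the law of
the deep part does not depend on $x$. The active part has the total intensity
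$\log(\delta(x)/\delta(\ell\rho))$. Its law on correctly ordered $n$-tuples is therefore
\begin{equation}\label{active}
\frac{\delta(\ell\rho)}{\delta(x)}\,\kappa^{\otimes n}\qquad(n\ge0).
\end{equation}

\begin{proposition}\label{prop-dom}
The law of $(Z_{[0,T]},\omega_T)$ on $\{\zeta>T\}$ is at most
$\mathbf 1_{\{T_0>T\}}\,\mathbb Q_z\otimes P$.
\end{proposition}

\begin{proof}
We first restrict to the event that $X$ stays in $K$ and that the evolution on $[0,T]$ is
elementary, with given blocks and a given type and root $\alpha$ of the first block. The deep
part can be ignored. The first block is driven by the Brownian motion
$\tilde B=\int g^{-1}dB$ and determines $X$. Pleats occur at the total rate $V(X_t)$. Integrating
out $\mathcal N$ thus gives the factor $\exp(-\int_0^TV(X_t)dt)$, and for type (3) in addition
$k(\alpha)^2d\tau\,dv\,dv'$.

We apply Lemma \ref{lem-1d} with $b=\alpha(\tilde B)$ and $y=\alpha(X)$; the components of
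$\tilde B$ and $X-x$ orthogonal to $\alpha$ agree. For the four types, the image of the measure
on the left is at most the measure on the right:
\begin{align*}
(0)&&\mathbb W_0(d\tilde B)&\ \longrightarrow\ \mathbb W_x(dX),\\
(1)&&\mathbb W_0(d\tilde B)\,k(\alpha)\,da_0\,dv&\ \longrightarrow\
 \mathbb W_x(dX)\,k(\alpha)\,da_T\,dv,\\
(2)&&\mathbb W_0(d\tilde B)\,k(\alpha)\,da_0\,dv&\ \longrightarrow\
 \mathbb W_x(dX)\,k(\alpha)\,\alpha(X_\tau)^{-2}\,d\tau,\\
(3)&&\mathbb W_0(d\tilde B)\,k(\alpha)^2\,d\tau\,dv\,dv'&\ \longrightarrow\
 \mathbb W_x(dX)\,k(\alpha)^2\,da_T\,dv\,da_\tau\,dv'.
\end{align*}
In (2) we used $v=1/a_\tau$, so that $|dv|=\alpha(X_\tau)^{-2}dL_\tau$.

Now fix $X$. Each pair block is mapped to itself or to its image under $\iota$, and only one of
these two pairs is correctly ordered at time $0$. By Lemma \ref{lem-exchange}, this map is
injective and preserves $\kappa\otimes\kappa$. Hence, by \eqref{active}, the law of $Z$ and of
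the active part of $\omega_T$, which is a correctly ordered $n'$-tuple, is at most
$$\frac{\delta(\ell\rho)}{\delta(x)}\,e^{-\int_0^TV(X_t)dt}\;\mathbb W_x(dX)\;\kappa^{\otimes n'},$$
with the additional factor $k(\alpha)\alpha(X_\tau)^{-2}d\tau$ for type (2). This is the product
of \eqref{girsanov} and of \eqref{active} at the point $X_T$.

Next fix $K$, finitely many rational cut times, and the above data for each piece. The bound just
proved holds for all starting points in $K$, and the input after a cut time is independent of
the past. By induction, the bound therefore holds on this class of trajectories $(Z,\omega)$.
Countably many classes cover $\{\zeta>T\}$, and we make them disjoint. By Lemma \ref{lem-path},
their images under $(Z,\omega)\mapsto(Z_{[0,T]},\omega_T)$ are disjoint as well. They are
analytic sets and thus universally measurable. So the bounds can be added.
\end{proof}

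\begin{proposition}\label{prop-life}
Almost surely on $\{\zeta<\infty\}$, the path $X_{[0,\zeta[}$ leaves each compact subset of $C$.
\end{proposition}

\begin{proof}
Fix $T$, a compact $K_0\subset C$, and a compact neighbourhood $K\subset C$ of $K_0$ which defines
the active creases. We derive a.s.\ a contradiction on the event that $\zeta\le T$ and
$X_{[0,\zeta[}\subset K_0$. Notice that $\zeta>0$, as the initial positions are distinct. Only
finitely many points of $\mathcal N$ with time in $[0,T+1]$ can cause a pleat while $X\in K$. So
there are only finitely many pleats and breaks before $\zeta$, and we consider times after the
last of them. Let $n$ be the number of active creases, let $d_j:=s_j-s_{j+1}$ ($0\le j<n$) be
the \emph{gaps}, and put
$$m(t):=\min\bigl(1,\ \min_j\,(d_j(t)+d_{j+1}(t))\bigr).$$
These functions are continuous, and $m>0$.

By Proposition \ref{prop-dom}, the levels and tensions at a rational time $t<\zeta$ avoid a.s.\
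any given Lebesgue null set. In particular, at these times distinct creases have distinct
hyperplanes, and $\iota$ is defined for all pairs whose hyperplanes meet in $C$. Moreover, the
predictable set $\{t\le\zeta:\liminf_{s\uparrow t}d_0(s)=0\}$ has Lebesgue measure zero, and so it
contains a.s.\ no time of $\mathcal N$.

\emph{Step 1.} There is $c>0$ with the following property for small $\varepsilon$. If $t<\zeta$ is
rational and $m(t)\ge\varepsilon$, then the evolution after $t$ is elementary, and each position
moves by at most $\varepsilon/8$, as long as $\|B-B_t\|\le c\varepsilon$ and no pleat or break
occurs.

To see this, join neighbours with a gap less than $\varepsilon/2$. This gives blocks with at most
two members, and we let them evolve separately. (Two creases whose hyperplanes do not meet in
$C$ never reach the same position and stay constant.) By \eqref{pitman}, $X$ and the top level
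move by $O(c\varepsilon)$. Positions are Lipschitz functions of $x\in K$ and of the level, and a
pair switches only when all four positions agree. So all positions move by $O(c\varepsilon)$.
For small $c$ this is at most $\varepsilon/8$, and different blocks do not meet.

\emph{Step 2: $m(t)\to0$ for $t\uparrow\zeta$.} Otherwise Step 1 and the continuity of $B$ extend
the evolution beyond $\zeta$. A break at time $\zeta$ would just give a piece of type (2). At a
pleat at time $\zeta$ we would have $d_0(\zeta-)>0$, and its upper crease would be pushed at once,
as $B$ and $\mathcal N$ are independent. This would give a piece of type (3).

\emph{Step 3: a single triple collapses.} Let $I_\varepsilon$ be the Lebesgue measure of the set
of times $t<\min(\zeta,T)$ at which $X_t\in K$ and at least three gaps are at most
$5\varepsilon$. Under $P_x$ with $x\in K$, the active positions form a Poisson process with
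bounded intensity on a bounded interval. Proposition \ref{prop-dom} thus gives
$\mathbb E I_\varepsilon=O(\varepsilon^3)$. By the Borel--Cantelli lemma, a.s.\
$I_\varepsilon\le\varepsilon^{11/4}$ for all small $\varepsilon=2^{-i}$.

Let $t$ be rational and close to $\zeta$, and choose $\varepsilon=2^{-i}$ with
$\varepsilon\le m(t)<2\varepsilon$. Suppose that three gaps are less than $2m(t)$. Since $B$ is
H\"older continuous of order $2/5$, Step 1 shows that during a time $c'\varepsilon^{5/2}$ these
gaps stay below $5\varepsilon$, and $m\ge\varepsilon/2$; here $c'>0$ is random but independent of
$t$. By Step 2 this period ends before $\zeta$. So $I_\varepsilon\ge c'\varepsilon^{5/2}$, which is
impossible for small $\varepsilon$. By continuity, at most two gaps are less than $2m(t)$ at
every time $t$ close to $\zeta$. The index $j$ with $d_j+d_{j+1}=m$ is then unique, and hence
constant.

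Thus there are $j$ and a rational $t_0<\zeta$ such that $d_j+d_{j+1}\to0$, while all other gaps
are positive on $[t_0,\zeta[$. It remains to show that this has probability zero for fixed $j$
and $t_0$.

\emph{Step 4: three creases ($j\ge1$).} Here $d_0>0$, so $X$ follows a Brownian motion on
$[t_0,\zeta[$. The product $r:=r_{c_j}r_{c_{j+1}}r_{c_{j+2}}$ is constant on this interval. As the
three positions merge, $r$ has a fixed point $p$ on the string of $X_{\zeta-}$, between $0$ and
the tip. Consider the three roots at time $t_0$.

If they are equal, the hyperplanes are parallel, distinct and constant, and the positions cannot
merge. If they span a plane, the linear part of $r$ is a reflection, and $r(0)$ ranges linearly
over the whole plane as the levels vary. So a.s.\ $r$ is a glide reflection without fixed points.
If they are linearly independent, the fixed points of $r$ form the intersection $A$ of the three
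hyperplanes. It has dimension $N-3$ and a.s.\ misses $\mathbb R\rho$. With $x':=X_{\zeta-}$ we
then have $p=(1-\theta)h(x')\rho+\theta x'$ for some $\theta\in\,]0,1]$. This implies
$h(p)=(1+\theta)h(x')/2$, and so
$$x'=\frac1\theta\Bigl(p-\frac{2(1-\theta)}{1+\theta}\,h(p)\rho\Bigr).$$
Hence $x'$ lies in a locally Lipschitz image of $A\times\,]0,1]$. This set is known at time $t_0$
and has $\sigma$-finite $(N-2)$-dimensional Hausdorff measure. It is therefore polar for Brownian
motion.

\emph{Step 5: the tip and two creases ($j=0$).} If $\alpha_1=\alpha_2$, then $a_1-a_2$ is positive
and nondecreasing, so $d_1\not\to0$. Otherwise we identify the plane $\Pi$ spanned by
$\alpha_1,\alpha_2$ with $\mathbb C$ and write $\alpha_2=e^{i\varphi}\alpha_1$. Exchanges preserve
$\Pi$ and $\sigma_{\alpha_1}\sigma_{\alpha_2}$, and thus $\cot\varphi$. They also preserve the
point $p$ of $\Pi\cap H_{c_1}\cap H_{c_2}$. So the projection $w$ of $X-p$ to $\Pi$ is continuous,
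with $w\ne0$ and $w\to0$. As $\alpha_1(w)\ge0$, it avoids the half-line in $\Pi$ opposite to the
projection of $\rho$. We fix a branch of $\log w$ on the complement of this half-line.

A push increases $\alpha_1(w)$ by $dL$ and $\alpha_2(w)$ by $2\cos\varphi\,dL$. This means
$$dw=d\tilde B^\Pi+\tfrac12(1+i\cot\varphi)\,\alpha_1\,dL$$
with a planar Brownian motion $\tilde B^\Pi$. When $L$ grows, $w$ is orthogonal to $\alpha_1$,
i.e., $\operatorname{Re}(\alpha_1/w)=0$. By It\^o's formula,
$$\operatorname{Re}\bigl((1-i\cot\varphi)\log w\bigr)=\log|w|+\cot\varphi\cdot\arg w$$
is therefore a continuous local martingale from $t_0$ up to the first pleat, break, or zero of
$d_2$, or up to $\zeta$. Being a time-changed Brownian motion, it cannot tend to $-\infty$. As
$\arg w$ is bounded, this contradicts $w\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\lambda=0$ first. For a compact $K\subset C$, let $\vartheta_n$ be the first multiple of
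$2^{-n}T$ at which $X\notin K$. By Proposition \ref{prop-life}, a.s.\ on $\{\zeta\le T\}$ we have
$\vartheta_n<\zeta$ for large $n$. By Proposition \ref{prop-dom},
$\mathbb P(\vartheta_n=t<\zeta)\le\mathbb Q_z(\vartheta_n=t)$ for each $t$. Summing over $t\le T$
and letting $n\to\infty$, we get
$$\mathbb P(\zeta\le T)\le\mathbb Q_z(X_{[0,T]}\not\subset K).$$
For $K\uparrow C$ this gives $\mathbb P(\zeta>T)\ge\mathbb Q_z(T_0>T)$. So the two measures in
Proposition \ref{prop-dom} have the same mass and are equal. This is (1) for $\lambda=0$.

For general $\lambda$, the law of the input on $[0,T]$ has the density
\begin{equation}\label{tilt}
e^{\langle\lambda,B_T\rangle-\|\lambda\|^2T/2}/E_k(z,\lambda)
\end{equation}
with respect to that for $\lambda=0$. By Lemma \ref{lem-path}, $B_T=Y(Z_T,\omega_T)$ on
$\{\zeta>T\}$. There \eqref{tilt} is the product of the density in \eqref{drift} and of
$dP^\lambda_{Z_T}/dP_{X_T}$, which proves (1). Parts (2) and (3) now follow from Lemmas
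\ref{lem-kernel} and \ref{lem-path}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-global}]
Again let $\lambda=0$ first. Let $B$ be a Brownian motion with initial law $\mu_z$, let
$\mathcal N$ be independent of $B$, and put $\varepsilon:=2^{-n}$. Since \eqref{drift} defines
probability measures, Lemma \ref{lem-kernel} shows that under $\mathbb Q_z\otimes P$ the vector
$Y(Z_\varepsilon,\omega_\varepsilon)$ has the Laplace transform
$e^{\varepsilon\|\cdot\|^2/2}E_k(z,\cdot)$. So it has the same law as $B_\varepsilon$. We sample
$(Z_{[0,\varepsilon]},\omega_\varepsilon)$ from $\mathbb Q_z\otimes P$, conditioned on
$Y(Z_\varepsilon,\omega_\varepsilon)=B_\varepsilon$.

We proceed in steps of length $\varepsilon$. Each later step starts from a regular point $z'$ and
from a stack whose conditional law, given the past of $Z$, is $P^0_{z'}$. We run the rules and
keep the result if the lifetime exceeds $\varepsilon$. We subtract Theorem \ref{thm-main} from
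the equality in law above, with $z'$ in place of $z$. This shows that, on the complementary
event, the endpoint of $B$ has the same sub-probability law as
$Y(Z_\varepsilon,\omega_\varepsilon)$ on $\{T_0\le\varepsilon\}$ under $\mathbb Q_{z'}\otimes P$.
On this event we discard the result and sample the step from $\mathbb Q_{z'}\otimes P$,
conditioned on $T_0\le\varepsilon$ and on $Y$ being the endpoint of $B$.

Put $\Xi_t:=(Z_{[0,t]},\omega_t)$, and let $\Theta_t$ consist of $(Z_t,\omega_t)$ and the
increments of $(B,\mathcal N)$ after $t$. By induction, for all positive multiples $s<t$ of
$\varepsilon$:
\begin{enumerate}
\item[(a)] $\Xi_t$ has the law $\mathbb Q_z\otimes P$, and $B_t=Y(Z_t,\omega_t)$.
\item[(b)] The increments of $(B,\mathcal N)$ after $t$ are independent of everything up to
time $t$.
\item[(c)] The rules applied to $\Theta_s$ survive beyond time $t$ exactly when $Z$ is regular on
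$[s,t]$, and in this case they produce $(Z_{[s,t]},\omega_t)$.
\end{enumerate}
Each of the countably many random elements $(B,\mathcal N)$, $\Xi_t$, $\Theta_t$ ($t>0$ dyadic)
takes values in a Polish space and has a law which does not depend on $n$ for large $n$. So they
converge jointly in law along a subsequence. As these marginal laws are fixed, Lusin's theorem
shows that the joint convergence persists when Borel maps are applied to the single elements.
Hence (a)--(c) and the obvious compatibilities between the elements hold in the limit, for all
dyadic $0<s<t$.

In the limit, the $\Xi_t$ define a Dunkl process $Z$ on $[0,\infty[$. By (c), the rules define
$\omega_t$ consistently for all $t>0$ with $Z_t$ regular, and (1) holds. We take the completed
natural filtration. Part (2) holds for dyadic $t$ by (a). For other $t$ it follows from Theorem
\ref{thm-main}, applied from dyadic times $s\uparrow t$.

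For general $\lambda$ we change the measure on each interval $[0,T]$ by the martingale
\eqref{tilt} and take the projective limit. As in the preceding proof, this gives (1) and (2).
The density depends on $B$ only, and $\mu_0=\delta_0$; together with (b) this gives (3). Finally,
for $k\ge1/2$ the process $Z$ is regular on $]0,\infty[$. Then (1) and (2) determine the law on
each interval $[s,\infty[$ with $s>0$, and Lemma \ref{lem-path} applies on each $[s,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-frozen}]
For $x,\lambda\in C$ put $G(x,\lambda):=\delta(x)e^{-\langle x,\lambda\rangle}E_k(x,\lambda)$. By
Theorem 2 of \cite{RdJ},
\begin{equation}\label{rdj}
G_\infty(\lambda):=\lim_{\ell\to\infty}G(\ell\rho,\lambda)=\mathrm{const}/\delta(\lambda)
\end{equation}
with a positive constant independent of $\lambda$. By \eqref{eigen}, for $\xi\in C$,
$$\partial_\xi\log G(x,\lambda)=\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha(\xi)}{\alpha(x)}\,
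\frac{E_k(\sigma_\alpha x,\lambda)}{E_k(x,\lambda)}\ge0 .$$
As $\ell\rho-x\in C$ for large $\ell$, we get $G(x,\lambda)\le G_\infty(\lambda)$. Let
$\mathcal D_\ell$ be the set of stacks all of whose hyperplanes meet $[0,\ell\rho]$. For
$h(x)\ge\ell$, formula \eqref{active} with $n=0$ gives
\begin{equation}\label{restr}
P^\lambda_x\big|_{\mathcal D_\ell}=\frac{G(\ell\rho,\lambda)}{G(x,\lambda)}\,P^\lambda_{\ell\rho}
\ \ge\ p_\ell\,P^\lambda_{\ell\rho},\qquad\text{where}\quad
p_\ell:=\frac{G(\ell\rho,\lambda)}{G_\infty(\lambda)}\to1 .
\end{equation}
In particular, for $h(x)\to\infty$, $P^\lambda_x$ converges in total variation to some law
$P^\lambda_\infty$.

By Corollary 1.8 of \cite{V2}, $Z_t/t\to\lambda$ in probability. Fix $\ell$ and let $t\to\infty$.
By \eqref{restr}, $Z_t\in C$ and $\omega_t\in\mathcal D_\ell$ with probability at least
$p_\ell-o(1)$. With probability tending to $1$, the path $\tilde Z_s:=Z_t+B_s-B_t$ satisfies
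$\alpha(\tilde Z_s)\ge s\,\alpha(\lambda)/2$ for all $s\ge t$ and $\alpha\in R_+$. Along such a
path $h>\ell$, so a stack in $\mathcal D_\ell$ undergoes no push and no exchange. The probability
of a pleat is at most $\int_t^\infty V(\tilde Z_s)ds=O(1/t)$. So with probability at least
$p_\ell$ there is a time after which $Z\in C$ and the stack is constant. As $p_\ell\to1$, this
holds a.s., and then $Z_t-B_t=u(\omega_\infty)$.

The conditional law $P^\lambda_{Z_t}$ of $\omega_t$ given $Z_{[0,t]}$ tends to $P^\lambda_\infty$
in total variation, and $\mathbb P(\omega_t\ne\omega_\infty)\to0$. Hence $\omega_\infty$ has the
law $P^\lambda_\infty$ and is independent of $Z$. Finally, by Lemma \ref{lem-kernel} and
\eqref{rdj}, for all $\xi$ near $0$,
$$\int e^{-\langle\xi,u\rangle}dP^\lambda_{\ell\rho}
=\frac{G(\ell\rho,\lambda+\xi)}{G(\ell\rho,\lambda)}\ \longrightarrow\
\prod_{\alpha\in R_+}\Bigl(1+\frac{\alpha(\xi)}{\alpha(\lambda)}\Bigr)^{-k(\alpha)}.$$
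This is the Laplace transform of $\sum_\alpha\Gamma_\alpha\,\alpha/\alpha(\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm-frozen}, $Z-B$ and $X-B$ are a.s.\ bounded, so both statements carry over
from $B$. For a Bessel process we use the random starting point described after \eqref{drift}.
\end{proof}

\begin{example}
We finally write down the inverse transformation for $N=1$. Here the hyperplanes are points of
$]0,|Z_t|]$, and (R4) never applies. For $0<y<|Z_t|$ let $e_t(y)$ be the sign of $Z_t$, multiplied
by $-1$ for each crease above $y$. By \eqref{Y-int}, $B_t=\int_0^{|Z_t|}e_t(y)\,dy$. None of the
rules changes $e_t(y)$ as long as $|Z|>y$. Let $S_y(t)$ be the first time after $t$ with $|Z|=y$.
If it is finite, then no crease lies above $y$ just before this time, because creases never move
down. So $e_t(y)=\operatorname{sgn}Z_{S_y(t)}$ for all but countably many such $y$.

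For $\lambda=0$ and $0<k\le1/2$, $|Z|$ is a Bessel process of dimension $2k+1\le2$, and all
$S_y(t)$ are finite. For these one-dimensional Dunkl processes we conclude that
$$B_t=\int_0^{|Z_t|}\operatorname{sgn}Z_{S_y(t)}\,dy\qquad(t\ge0)$$
is a Brownian motion. This is the counterpart of Pitman's inversion by the future infimum.
\end{example}

\end{document}
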